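# Complaints That Are Hard to Avoid: On the Limits of Bottleneck Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

Dolev, Feitelson, Halpern, Kupferman, and Linial showed that divisible resources can be shared so that each of $N$ users is either fully served or receives his entitlement on some saturated resource. Gutman and Nisan showed how to do this in polynomial time. Both results assume that a user is entitled to the same fraction of every resource. We determine how much survives when entitlements depend on the resource. Fair allocations still exist, and a fraction $2/(N+1)$ of the entitlements can be guaranteed in polynomial time. But guaranteeing a fraction $2/(N-N^\gamma)$ is PPAD-complete for every fixed $0<\gamma<1$.

We also show that the equal share $1/N$ of the original theorem is hard to improve even when much more is available. For fixed $C\ge2$ and $0<\varepsilon\le1$, if each resource is requested by at most $N/C$ users, then a share of $C/N$ is attainable, yet attaining $(1+\varepsilon)/N$ is PPAD-complete. Throughout, saturation is exact, as in the original definition, and the data are rational numbers written in binary.

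**Keywords:** Resource allocation, entitlements, bottlenecks, PPAD

## 1 Introduction

*Bottleneck fairness* is a way of sharing a system among users who need its resources in different proportions. Dolev et al. [5] call an allocation fair if every user who is not fully served receives his entitlement on some *bottleneck*, that is, a resource used exactly to capacity. They prove that fair allocations always exist. With equal entitlements, each of $N$ users is thus promised $1/N$ of a bottleneck.

But why should one number describe a user's claim on every resource? A group that paid for half of the disks and few of the processors has different claims on the two. And if only twenty users out of a million ever request a certain link, each of them might expect a twentieth of it.

Our goal is to find out how far the theorem of [5] can be strengthened in these directions. Existence turns out to extend in full, while efficient computation barely extends at all.

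Suppose first that entitlements may depend on the resource. Ignoring them and giving everyone $1/N$ of a bottleneck delivers a fraction $1/N$ of each entitlement. In Section 4 we improve this to $2/(N+1)$ in polynomial time. In Section 5 we prove that $2/(N-N^\gamma)$ is PPAD-complete for every fixed $0<\gamma<1$. Unless PPAD can be solved in polynomial time, the best efficient guarantee is therefore $(2+o(1))/N$, including the constant.

Suppose next that all users are treated equally, but no resource is requested by more than $d$ of them. Then everyone can be promised $1/d$ of a bottleneck. We show that attaining even $(1+\varepsilon)/N$ is PPAD-complete when $d$ is any small constant fraction of $N$. Under quasi-polynomial reductions, it remains hard for $d=O(\log N)$. For fixed $d\ge20$, it is PPAD-complete to attain a share that is exponentially small in $d$.

Our lower bounds use the exactness of bottlenecks, and requests with polynomially many bits.

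## 2 Prior Work

The model of users with fixed usage profiles is common to dominant resource fairness [8] and bottleneck fairness [5]. Gutman and Nisan [10] observed that an equilibrium of a Fisher market, with the entitlements as budgets, is bottleneck fair. This gave the polynomial-time algorithm asked for in [5]. Our algorithm builds on their observation and searches over the budgets.

Bonald and Roberts [1] proposed the stronger *bottleneck max fairness*, in which every user has the largest share of some bottleneck. They related it to fair queueing at the individual resources, and convergence for two resources was proved in [2]. Our existence argument follows the same picture of local sharing, and we do not regard it as new.

Entitlements that depend on the resource resemble endowments in a Leontief exchange economy. Equilibria of these economies are PPAD-hard to compute [3], even with inverse-polynomial error [11]. An equilibrium with positive incomes yields a fair allocation. However, a fair allocation need not be supported by prices, so these lower bounds do not transfer to our problem.

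The closest technique is that of Gao, Roghani, Rubinstein, and Saberi [7]. In a high-dimensional Sperner coloring, binary search finds a place where two colors meet. They show that finding three is PPAD-complete, by inserting a hard planar instance wherever three colors could meet. We borrow this idea in Section 5.3. We need our own implementation, since the coloring must be computed by the users themselves, and by a vanishing fraction of them. Letting agents simulate gates is standard in PPAD reductions [4].

We know of no earlier published hardness of approximation for bottleneck fairness.

## 3 Entitlements That Depend on the Resource

There are $N$ users and $m$ resources. User $i$ requests a fraction $r_{ij}\in[0,1]$ of resource $j$. An *allocation* is a vector $x\in[0,1]^N$ satisfying

$$\ell_j(x)=\sum_i r_{ij}x_i\le1\qquad\text{for all }j.$$

Resource $j$ is a *bottleneck* if $\ell_j(x)=1$. The entitlements are numbers $e_{ij}\ge0$ with $\sum_i e_{ij}\le1$ for every $j$.

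> **Fairness Condition.** An allocation is *$\rho$-fair* if, for every user $i$, either $x_i=1$ or there is a bottleneck $j$ with $r_{ij}>0$ and $r_{ij}x_i\ge\rho e_{ij}$.

A user for whom this fails *complains*. For positive entitlements, the condition of [5] is the case $\rho=1$ and $e_{ij}=e_i$. We use a separate term for promising everyone the same share.

> **Equal Share Condition.** An allocation has *level $\alpha$* if, for every user $i$, either $x_i=1$ or there is a bottleneck $j$ with $r_{ij}x_i\ge\alpha$.

Level $1/N$ can be attained in polynomial time [10], and it implies $(1/N)$-fairness.

The *degree* of an instance is the largest number of users with a positive request for one resource. The market solution does not benefit from a low degree. For example, let one central user share a separate resource with each of the other $N-1$ users, and let all positive requests be $1$. With equal budgets the central user gets $1/N$ of each resource, although $x=(\frac12,\dots,\frac12)$ has level $\frac12$.

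## 4 Properties of Fair Allocations

We write $[z]_a^b$ for $z$ clipped to the interval $[a,b]$, and $[z]$ for $[z]_0^1$. A *linear circuit* uses rational constants, addition, maximum, and multiplication by rational constants. Finding an exact fixed point of a self-map of a cube given by such a circuit is in PPAD [6].

**Theorem 1.** *A $1$-fair allocation always exists, and finding one is in PPAD. In particular, this holds for allocations of level $1/d$ in instances of degree at most $d$.*

*Proof.* For $t\in[0,1]^m$, let

$$x_i(t)=\min\Big\{1,\ \min_{j:\,r_{ij}>0}\frac{e_{ij}+t_j}{r_{ij}}\Big\}.$$

Take a fixed point of the map $t_j\mapsto[t_j+1-\ell_j(x(t))]$, which is given by a linear circuit. If $\ell_j>1$, then $t_j=0$, and hence $\ell_j\le\sum_ie_{ij}\le1$, a contradiction. So $x(t)$ is an allocation.

If $x_i<1$, then $r_{ij}x_i=e_{ij}+t_j$ for some $j$ with $r_{ij}>0$. Thus $t_j<1$, which at a fixed point forces $\ell_j=1$. For the last claim, let $e_{ij}=1/d$ when $r_{ij}>0$, and $e_{ij}=0$ otherwise. ∎

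**Theorem 2.** *A $\frac2{N+1}$-fair allocation can be found in polynomial time.*

*Proof.* Let $\rho=2/(N+1)$. As in [5], give each user a private dummy resource. His request and entitlement there are $1$, so the case $x_i=1$ needs no separate treatment.

For positive budgets $w$ summing to $1$, let $x(w)$ be the allocation maximizing $\sum_iw_i\log x_i$. The optimality conditions give prices $p_j\ge0$, positive only on bottlenecks, such that

$$w_i=\sum_jp_jr_{ij}x_i(w).$$

Summing over $i$ gives $\sum_jp_j=1$, and hence $x_i(w)\ge w_i$. If user $i$ complains, then $w_i<\rho\sum_jp_je_{ij}$. Consequently, *the users who complain have total budget less than $\rho$.*

Let $w^i$ give budget $\rho$ to user $i$ and $\rho/2$ to everyone else, and let $W$ be the convex hull of $w^1,\dots,w^N$. At every $w\in W$ at most one user complains, and user $i$ does not complain at $w^i$. We use these two facts in a binary search, followed by rounding.

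For $w\in W$, the objective is $\frac1{N+1}$-strongly concave, and it is Lipschitz on the allocations with all $x_i\ge\frac1{N+1}$. So the ellipsoid method [9] finds $\tilde x(w)$ with $\|\tilde x(w)-x(w)\|_1\le\zeta$ in time polynomial in the input size and $\log(1/\zeta)$. Moreover, adding the first-order optimality inequalities for $x=x(w)$ and $x'=x(w')$ gives

$$\frac{\|x-x'\|_2^2}{N+1}\le\sum_i\frac{(w_i-w_i')(x_i-x_i')}{x_i'}.$$

Hence $\|x-x'\|_2\le(N+1)^2\|w-w'\|_2$ on $W$.

Define

$$\Delta_i(x)=\min_{j:\,r_{ij}>0}\ \max\{1-\ell_j(x),\ \rho e_{ij}-r_{ij}x_i\}.$$

Each term is $1$-Lipschitz in the $1$-norm. At an allocation, $\Delta_i=0$ exactly when $i$ does not complain. *Flag* user $i$ at $w$ if $\Delta_i(\tilde x(w))>\zeta$. A flagged user does complain at $x(w)$.

If nobody is flagged at $w^1$, put $w=w^1$. Otherwise let $i$ be the flagged user. Bisect the segment from $w^1$ to $w^i$ to find $w,w'$ with $\|x(w)-x(w')\|_1\le\zeta$, where $i$ is flagged at $w$ but not at $w'$. No other user is flagged at $w$.

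For each user $k$, let $j(k)$ attain the minimum in $\Delta_k$ at $\tilde x(w)$, using $\tilde x(w')$ instead for the flagged user. Consider the linear program that minimizes $\theta\ge0$ over allocations $x$ subject to

$$1-\ell_{j(k)}(x)\le\theta,\qquad \rho e_{k,j(k)}-r_{k,j(k)}x_k\le\theta\qquad\text{for all }k.$$

The point $x(w)$ shows that its value is at most $3\zeta$. The value is a rational number whose bit length is bounded by a polynomial in the input size, independently of $\zeta$ and the choices $j(k)$. We can therefore fix $\zeta$ in advance, with $\log(1/\zeta)$ polynomial, so that the value must be $0$. An optimal solution is then $\rho$-fair. ∎

## 5 Hardness of Finding a Fair Allocation

In this section we prove that Theorem 2 is asymptotically optimal, and then turn to equal shares.

**Theorem 3.** *Fix $0<\gamma<1$. Finding a $\frac{2}{N-N^\gamma}$-fair allocation is PPAD-complete, where $N$ is large enough that this fraction is at most $1$. This holds even if all entitlements are positive and sum to $1$ on every resource.*

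**Theorem 4.**

1. *Fix an integer $d\ge20$ and a rational $\alpha$ with $2^{-\lfloor d/4\rfloor}<\alpha\le1/d$. Finding an allocation of level $\alpha$ in instances of degree at most $d$ is PPAD-complete.*
2. *Fix $C\ge2$ and $0<\varepsilon\le1$. Finding an allocation of level $(1+\varepsilon)/N$ in instances of degree at most $N/C$ is PPAD-complete.*
3. *Fix $0<\varepsilon\le1$. There is a constant $A$ such that, if level $(1+\varepsilon)/N$ can be attained in quasi-polynomial time in instances of degree at most $A\log N$ with $N$ large, then every problem in PPAD can be solved in quasi-polynomial time.*

### 5.1 Simplifying Assumptions

Mehta [12] proved that finding a fixed point of a self-map of the unit square, given by a linear circuit, is PPAD-hard. We reduce from this problem. After rescaling, the map is $f:Q\to Q$ with $Q=[-1,1]^2$. Let $n$ be the bit size of its circuit.

We may settle for a *near-fixed point*, meaning a point $u\in Q$ with $\|f(u)-u\|_\infty<\delta$, for a suitable $\delta=2^{-\mathrm{poly}(n)}\le1$. To see this, fix at each maximum gate an argument that attains the maximum at $u$. On the polytope where these choices remain valid, $f$ is affine. Minimizing $\|f(z)-z\|_\infty$ there is a linear program of size polynomial in $n$. Its value is below $\delta$, so for our choice of $\delta$ it is zero.

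We describe computations by *programs*. A program has inputs $x_1,\dots,x_D\in[0,1]$ and a sequence of gates. Each gate is the minimum of a list of rational affine forms in the inputs and the earlier gates, and the inputs must have nonpositive coefficients. Sums, maxima, absolute values, and clippings of a bounded number of gates cost $O(1)$ gates. Thus $f$ can be applied to a pair of gates at a cost of $O(n)$ gates.

### 5.2 Proof Structure

Our instances have two kinds of users. There are $D$ *players*, whose allocations are the inputs of a program. The other users are *helpers*, and fairness forces them to evaluate that program. A gate costs only two helpers, however long its list of forms.

The players are the leaves of a tree. The program descends the tree in search of a poorly served player. Its output perturbs the loads slightly, so that the only bottlenecks are ones that do not satisfy this player.

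A continuous program cannot always settle on one candidate. Ours keeps two, and finding an input on which two do not suffice means finding a near-fixed point of $f$. Each of two candidates can be entitled to about half of a resource, of which the chosen one receives about $1/N$. This is the source of the threshold $2/N$.

### 5.3 The Case of Three Candidates

A *register* is a tuple of gates with value $(a,v)\in[0,1]\times[0,1]^k$. It *holds* $v$ with *weight* $a$. It is *live* if $a>0$ and *full* if $a=1$. We first show how to turn three registers into two.

**Construction 1 (merge).** Given registers $(a_1,v^1)$, $(a_2,v^2)$, $(a_3,v^3)$, let $h=\min\{a_1,a_2,a_3\}$. For $t=1,2$, compute

$$z_t=8(a_t-a_3),\qquad u_t=[z_t]_{-1}^{1},\qquad q_t=z_t-[f_t(u)]_{-2h}^{2h},\qquad \sigma_t=\Big[\tfrac12+\frac{q_t}\delta\Big].$$

Output register $t$ has weight $[\,2|q_t|/\delta-1\,]$ and holds, coordinate by coordinate,

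$$\max\big\{\min\{\sigma_t,v^t\},\ \min\{1-\sigma_t,v^3\}\big\}.$$

We call $u$ the *probe* of the merge. The construction takes $O(n+k)$ gates.

**Lemma 5.** *Every live output holds the same vector as some live input. If some input is full, then either some output is full or the probe is a near-fixed point.*

*Proof.* If output $t$ is live, then $|q_t|>\delta/2$. It therefore holds $v^t$ if $q_t>0$, and $v^3$ if $q_t<0$. If $h>0$, all inputs are live. If $h=0$, then $q_t=8(a_t-a_3)$, so the input that is copied is again live.

Now suppose that some input is full and neither output is. Then $|q_t|<\delta\le1$, so $|z_t|<2$ and $|a_t-a_3|<\frac14$ for both $t$. Hence $h>\frac12$, and $q_t=z_t-f_t(u)$. Since $f_t(u)\in[-1,1]$, we get $|u_t-f_t(u)|\le|z_t-f_t(u)|<\delta$. ∎

### 5.4 Proof of Theorem 3

Fix $K\ge1$. A *node* is a binary string $c$ of length $|c|\le K$, and $\varnothing$ is the root. Suppose that each node has a *score* $Y_c(x)\in[0,1]$, given as a minimum of affine forms with nonpositive coefficients on the inputs. For $v\in[0,1]^{|c|}$, put

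$$\operatorname{dist}(c,v)=\sum_{l:\,c_l=0}v_l+\sum_{l:\,c_l=1}(1-v_l).$$

This is affine and nonnegative in $v$, and is the Hamming distance when $v$ is a node.

**Construction 2 (descent).** Let $\tau_0,\dots,\tau_{K-1}>0$ be tolerances. Each of the stages $0,\dots,K$ ends with two registers. At stage $0$ both are full and hold the root.

For each register $(a,v)$ of stage $k<K$ and each bit $b$, compute the single gate

$$Z_b=\min_{|c|=k}\big(Y_{cb}+\operatorname{dist}(c,v)\big).$$

Form a register that holds $(v,b)$ with weight

$$\min\Big\{[2a-1],\ \Big[1+\frac{Z_b-Z_{1-b}}{\tau_k}\Big]\Big\}.$$

This gives four registers. Merge three of them, and merge the two outputs with the fourth. The result is stage $k+1$.

*Remark.* The descent has $O(K(n+K))$ gates, although it searches $2^K$ leaves.

**Lemma 6.** *Every live register of stage $k$ holds a node of length $k$. If no probe is a near-fixed point, there is a path $\varnothing=c_0,c_1,\dots,c_K$ such that stage $k$ holds $c_k$ with weight greater than $\frac12$, and*

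$$Y_{c_{k+1}}>Y_{c'_{k+1}}-\tau_k\qquad(0\le k<K),\tag{1}$$

*where $c'_{k+1}$ is the sibling of $c_{k+1}$.*

*Proof.* If $v$ is a node, then $Z_b=Y_{vb}$, because scores lie in $[0,1]$ and other nodes are at distance at least $1$. If the register formed for $(v,b)$ is live, then $a>\frac12$ and $Z_b>Z_{1-b}-\tau_k$. By induction and Lemma 5, every live register of stage $k+1$ therefore holds a node that satisfies (1) and whose parent is held at stage $k$ with weight above $\frac12$.

A full register produces a full register for a bit $b$ with the larger $Z_b$. If no probe is a near-fixed point, Lemma 5 thus gives a full register at every stage. Trace back the one at stage $K$. ∎

The next lemma turns a program into users and resources. For a gate $g$, let $W_g\ge1$ be an integer bounding the sum of the absolute values of the coefficients, including the constant, in each of its forms.

**Lemma 7.** *Let a program with $G$ gates be given, and let $1/\beta\ge2$ be an integer. In polynomial time we can construct $2G+1$ helpers, a set of helper resources, and a positive integer $H_g$ for each gate, with the following properties.*

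1. *$H_g$ depends only on $\beta$ and the gates up to $g$, and $H_g\le\prod_{g'\le g}16W_{g'}/\beta^2$.*
2. *Players request less than $\beta$ of each helper resource. If all forms have at most $s$ variables, where $s\ge1$, each helper resource is requested by at most $s+2$ users.*
3. *We may add any number of inequalities*
$$\sum_{\text{players }i}\mu_ix_i+\sum_{\text{gates }g}\eta_g\,g\le1,\qquad 0\le\mu_i\le1,\quad0\le\eta_g<\beta/H_g.$$
*Each becomes a **main resource**, of which player $i$ requests at most $\mu_i$, and which is requested by one helper for each nonzero $\eta_g$.*
4. *In every allocation of level $\beta$, these inequalities hold with the gates evaluated at the players' allocations. An inequality is tight exactly when its resource is a bottleneck.*

We first use this lemma to prove the theorem, and return to its proof afterwards.

**Construction 3.** Let $K\ge2$. The players are the $D=2^K$ nodes of length $K$. Let $Y_c$ be the average of $1-x_i$ over the players below $c$, and run the descent with all $\tau_k=1/(KD)$. Let $v,v'$ be the vectors held at stage $K$, and add gates for all $1-v_l$ and $1-v'_l$.

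Apply Lemma 7 with $\beta=N^{-3}$, where $N=D+2G+1$. Let $\eta=\beta/(2\max_gH_g)$. For each ordered pair $(c,c')$ of players, add the main resource

$$\frac2D\sum_{\text{players }i}x_i+\eta\big(K-\operatorname{dist}(c,v)\big)+\eta\big(K-\operatorname{dist}(c',v')\big)\le1.\tag{2}$$

Each expression in parentheses is a sum of $K$ gates, so (2) has the permitted form.

On helper resources every entitlement is $1/N$. On resource $(c,c')$ every user is entitled to $1/N^2$, and the remaining $1-1/N$ is split equally between $c$ and $c'$. If $c=c'$, that player gets both halves.

**Lemma 8.** *If $\rho\ge2/(D-2)$, then in every $\rho$-fair allocation for Construction 3 some probe is a near-fixed point.*

*Proof.* Since $\rho e_{ij}\ge N^{-3}$ for all $i$ and $j$, the allocation has level $\beta$, and Lemma 7 applies. Suppose that no probe is a near-fixed point, and let $i^*=c_K$ be the player given by Lemma 6. By symmetry, assume that $v=i^*$.

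Inequality (2) gives $Y_\varnothing\ge\frac12$. A node's score is the average of its children's scores, so by (1) each step of the path lowers the score by less than $\tau_k/2$. Thus

$$x_{i^*}<\tfrac12\Big(1+\frac1D\Big)<1.$$

If $c\ne i^*$, the left side of (2) for $(c,c')$ is at least $\eta$ below that for $(i^*,c')$. So every main bottleneck has $c=i^*$. On such a resource $j$ we have $e_{i^*j}\ge\frac{D-1}{2D}$, and therefore

$$r_{i^*j}x_{i^*}<\frac{D+1}{D^2}<\frac1{D-1}<\frac{D-1}{D(D-2)}\le\rho e_{i^*j}.$$

On a helper resource, $i^*$ receives less than $\beta\le\rho e_{i^*j}$. So $i^*$ complains, a contradiction. ∎

Since $G=O(K(n+K))$, we can choose $K=O(\log n)$ with $2G+3\le D^\gamma$. Then $N-N^\gamma\le D-2$, and the instance has polynomial size. Given a $\frac2{N-N^\gamma}$-fair allocation, we evaluate the probes and obtain a near-fixed point by Lemma 8. Membership in PPAD follows from Theorem 1. Only Lemma 7 is left to prove.

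*Proof of Lemma 7.* Insert after each gate a gate for its negation. Using these, rewrite the forms so that all variables have nonpositive coefficients. Number the resulting gates $g_1,\dots,g_{2G}$, and put

$$H_0=1,\qquad B_t=2W_tH_{t-1},\qquad H_t=4W_tH_{t-1}/\beta.$$

A negation has $W_t=1$, so property 1 holds. By induction, $|g_t|\le W_tH_{t-1}<B_t\le H_t$ on all inputs.

Gate $t$ gets a helper, whose allocation we denote by $\xi_t$. His *reading* is

$$R_t=B_t-H_t(1-\xi_t).$$

One further helper, the *anchor*, has allocation $\xi_0$.

In each form $\varphi$ of gate $t$, replace the earlier gates by their readings. The inequality $R_t\le\varphi$ is equivalent to

$$\xi_t+\frac{B_t-\varphi}{H_t}\le1.\tag{3}$$

As a function of the allocation, $B_t-\varphi$ has coefficients in $[0,W_tH_{t-1}]$. Its constant term is at most $B_t+W_t\le3W_tH_{t-1}$, since readings have nonpositive constant terms. After division by $H_t$, all these numbers are below $\beta$.

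If the constant on the left of (3) is positive, multiply it by $\xi_0$. Otherwise move it to the right and divide by the new right side, which is at least $1$. The result is a capacity constraint with requests in $[0,1]$. We say that this resource is *owned* by helper $t$. All requests but the owner's are below $\beta$, and property 2 follows.

For an inequality as in property 3, substitute the readings for the gates. The helpers get coefficients $\eta_gH_g<\beta$, and the constant is nonpositive. Move it to the right and divide as before. This gives property 3.

Now take an allocation of level $\beta$. All requests of the anchor are below $\beta$, so $\xi_0=1$. Suppose inductively that the readings before $R_t$ equal the values of their gates. The resources owned by helper $t$ give $R_t\le g_t<B_t$, so $\xi_t<1$. He must therefore receive at least $\beta$ of a bottleneck, which can only be a resource that he owns. Thus $R_t=\varphi\ge g_t$ for one of his forms, and so $R_t=g_t$. This proves property 4. ∎

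Theorem 3 is now proved.

### 5.5 Resources with Few Users

To prove Theorem 4, we can no longer single out a player by giving him a large entitlement. Instead we make sure that he is a small consumer on every bottleneck he uses. A resource of low degree must have some large consumers, so we shrink his role one step at a time.

**Construction 4.** Fix $K\ge1$ and $M\ge2$. Give each node of length $K$ its own $M$ players as children, so that $D=M2^K$. For a node or player $c$, let $\mu_c$ be the fraction of the players that lie below $c$, where a player lies below himself. Let $Y_c$ be the *minimum* of $1-x_i$ over these players. Put $\beta=1/D$.

Run the descent with these scores. Immediately after stage $k$, compute for every node $c$ of length $k$ the *signal*

$$s_c=\Big[\,2\max_{(a,v)}\big(a-\operatorname{dist}(c,v)\big)\Big],$$

where the maximum is over the two registers of that stage. Let $\eta_k$ be the largest power of two that is below $\beta/H_{s_c}$ for all these $c$ and, if $k>0$, is at most $\eta_{k-1}/8$. Use the tolerance $\tau_k=\eta_k$ in the next stage. By property 1 of Lemma 7, this choice is not circular.

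Call a set $T$ of nodes *thin* if it is closed under taking parents and has at most two nodes of each length. Its *cells* are the children of its members, whether nodes or players, that are not in $T$. The only cell of the empty set is the root. Every player lies below exactly one cell.

For each nonempty thin $T$, and each choice of a *representative* player $i_c$ below every cell $c$, add the main resource

$$\sum_{\text{cells }c}\mu_cx_{i_c}+\sum_{c\in T}\eta_{|c|}s_c\le1.\tag{4}$$

*Remark.* For empty $T$, inequality (4) reads $x_i\le1$. It needs no resource, but we include it in the argument below.

**Lemma 9.** *If $\alpha>1/D$, then in every allocation of level $\alpha$ for Construction 4 some probe is a near-fixed point.*

*Proof.* The allocation has level $\beta$, so Lemma 7 applies. Suppose that no probe is a near-fixed point, and take the path $c_0,\dots,c_K$ of Lemma 6. Each $s_{c_k}$ equals $1$. A signal is positive only at a node held by a live register, so at most two nodes of each length have a positive signal. Let $i^*$ be a child of $c_K$ with the largest value of $1-x_i$.

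For a node $c$ and a thin set $T$, put

$$\Gamma_c=\sum_{c'\text{ child of }c}\mu_{c'}Y_{c'}-\mu_cY_c\ \ge0,\qquad \Phi(T)=\sum_{c\in T}\big(\eta_{|c|}s_c-\Gamma_c\big).$$

The left side of (4) is largest when every representative attains the minimum $Y_c$ of his cell. By telescoping, its value is then $1-Y_\varnothing+\Phi(T)$. Hence, in a tight inequality, every representative attains the minimum of his cell, and $T$ maximizes $\Phi$ among all thin sets.

We claim that $i^*$ represents none of $c_0,\dots,c_K$ in a tight inequality. Suppose that he represents $c=c_k$ in a tight inequality for $T$, so that $1-x_{i^*}=Y_c$.

If $k=K$, the choice of $i^*$ shows that all children of $c$ have the same score, and $\Gamma_c=0$. If $k<K$, then $Y_{c_{k+1}}=Y_c$, and by (1) the other child has score below $Y_c+\eta_k$. In both cases $\Gamma_c<\eta_k/2$. Adding $c$ to $T$ thus increases $\Phi$ by more than $\eta_k/2$.

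The enlarged set is closed under taking parents, because $c$ is a cell. It fails to be thin only if $T$ already has two nodes of length $k$. Since $s_c=1$ and $c\notin T$, one of those two has signal $0$. Remove that node and its descendants. This decreases $\Phi$ by at most

$$2\sum_{l>k}\eta_l\le\tfrac27\eta_k.$$

Either way we obtain a thin set with a larger value of $\Phi$, which proves the claim.

Applied to empty $T$, the claim gives $x_{i^*}<1$. It also shows that on every main bottleneck that $i^*$ requests, he represents only himself, and so receives at most $1/D$. On helper resources he receives less than $1/D$. This contradicts level $\alpha$. ∎

*Proof of Theorem 4.* We first bound the parameters of Construction 4.

*Degree.* A thin set has at most $2K+1$ members and at most $2K+2M-2$ cells. The forms defining the gates $Z_b$ and the signals have at most $K+1$ variables, and all other forms can be taken to have at most three. So the degree is at most $4K+2M$.

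*Users and resources.* There are $O(2^K+K(n+K))$ helpers, independently of $M$. There are at most $11^K$ nonempty thin sets, since each step chooses at most two of at most four children. At most $2K$ cells of a thin set are nodes. So there are at most $11^KD^{2K}$ main resources, and there are polynomially many helper resources in $n$ and $D$.

*Bit length.* Only $O(1)$ gates of stage $k+1$ use the coefficient $1/\tau_k$. Let $L_k$ be the largest bit length of $1/\eta_k$ and the numbers $H_g$ defined before it. Property 1 of Lemma 7 gives $L_{k+1}\le O(L_k)+\mathrm{poly}(n,D)$. Hence all bit lengths are $2^{O(K)}\mathrm{poly}(n,D)$, which is polynomial in $n$ and $D$.

The instance can therefore be built in time $\mathrm{poly}(n)\cdot D^{O(K)}$. We apply Lemma 9 three times.

For part 1, take $M=2$ and $K=\lfloor d/4\rfloor-1$. The degree is at most $d$, and $1/D=2^{-\lfloor d/4\rfloor}<\alpha$.

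For part 2, fix $K$ with $2^K\ge4C$. Choose $M=O(n)$, with $M\ge2K$, so that there are fewer than $\varepsilon D$ helpers. Then $(1+\varepsilon)/N>1/D$, and the degree is at most $4M\le N/C$.

Both reductions are polynomial, and Theorem 1 gives membership in PPAD.

For part 3, choose $K=O(\log n)$ with $2^K\ge K(n+K)$. There are then $O(2^K)$ helpers, which is fewer than $\varepsilon D$ for a large enough constant $M$. Again $(1+\varepsilon)/N>1/D$. The degree is $O(\log N)$, and the reduction takes time $n^{O(\log n)}$. ∎

*Remark.* Part 1 also applies to bottleneck max fairness [1]. Fix $0<\kappa\le1$, and ask only that every user receive, on some bottleneck, $\kappa$ times the largest share there. After the dummy resources are added, such an allocation has level $\kappa/d$. For a large enough constant $d$ this exceeds $2^{-\lfloor d/4\rfloor}$. So bottleneck max fairness is PPAD-hard to approximate in this sense within any constant factor, with a degree that depends only on the factor.

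## 6 Conclusions

The existence theorem of Dolev et al. extends to entitlements that depend on the resource. Its efficient solution does not: unless PPAD can be solved in polynomial time, the best fraction of such entitlements that can be guaranteed efficiently is $(2+o(1))/N$. Their equal share of $1/N$ is similarly hard to improve by any fixed factor greater than $1$, even in instances where an arbitrarily large constant multiple of it is attainable.

Several questions remain. Our reductions distinguish a bottleneck from a resource whose slack is exponentially small, so they do not settle the complexity when a resource counts as a bottleneck at load $1-1/\mathrm{poly}(N)$. The reduction for logarithmic degree creates quasi-polynomially many resources, and we do not know whether it can be made polynomial. Finally, for fixed degree $d\ge20$ we have shown hardness above level $2^{-\lfloor d/4\rfloor}$. We do not know whether any positive level that depends only on $d$ can be attained in polynomial time.
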